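\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\pr}{\mathsf P}
\newcommand{\Eb}{\overline{\mathsf E}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{\bf The Smallest Selection Bias of Covariate-Adaptive Randomization
for Any Number of Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Zhang (2019) constructed covariate-adaptive procedures with squared imbalance
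$O(n^\gamma)$ and selection bias $1/2+O(n^{-\gamma/2})$ for a fixed number of discrete
covariates. We show that these procedures lose a factor proportional to the number of
covariates, and we determine the optimal trade-off. Suppose that $d$ bounded covariate
features are to be balanced and that the selection bias may not exceed $(1+\eps)/2$.
(i) For all $n$, $d$ and $\eps$, the smallest mean squared imbalance during the trial is
of order $\min\{nd,\ d^2/(\eps^2\min\{d,\log(e/\eps)\})\}$. This holds for independent
covariates and for a broad class of dependent ones. The lower bound applies to every
sequential procedure, and a simple threshold procedure attains it. (ii) For marginal
balance of discrete covariates with arbitrary dependence, the threshold procedure
achieves Zhang's rates with asymptotic constants free of the number of covariates, and
the imbalance rate holds almost surely. (iii) For independent covariates we find the
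exact leading constant as $d\to\infty$. It is universal when $\log(1/\eps)=o(d)$. For
identically distributed scalar covariates and smaller $\eps$, it is given by a
variational problem involving their Cram\'er transform.

\medskip
\noindent{\it Key words and phrases:}
Covariate imbalance, diverging number of covariates, lower bound, minimization,
selection bias, threshold allocation.
\end{quotation}

\section{Introduction}

A covariate-adaptive procedure keeps two treatment groups comparable by favouring the
assignment that reduces the current imbalance. Standard examples are the procedures of
Pocock and Simon (1975), Hu and Hu (2012) and Ma et al.\ (2024). Better balance gives a
more powerful test. It also makes assignments easier to predict, and Efron (1971)
measured this cost by the proportion of correct guesses. Atkinson (2014) compared many
rules on the two criteria. For elliptically distributed covariates, Bhat et al.\ (2020)
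computed trade-offs between them by dynamic programming.

Zhang (2019, Theorems 4 and 5) proved that both costs can vanish together. In his
procedure the bias of the coin is a smooth function of the imbalance divided by
$n^\gamma$. For a fixed set of discrete covariates, the weighted squared imbalance is
$O(n^\gamma)$ in every $L^r$ and $o(n^{\gamma+\delta})$ almost surely for every
$\delta>0$, and the selection bias is $1/2+O(n^{-\gamma/2})$. Zhang (2026) extended the
procedure to general features and unequal allocation. Tao and Zhang (2026) let the number
$d$ of features diverge and showed, under moment and eigenvalue conditions, that the
squared imbalance is of order $dn^\gamma$ when $d=O(n^{\gamma-\delta})$. These bounds
concern particular procedures. Without covariates, McNulty and Raban (2026) studied the
predictability of a related sampler, and Tomo and Tamano (2026) bounded the accidental
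bias of any design from below in terms of its average interim imbalance.

We ask how small the imbalance can be, over all sequential procedures, for a given
selection bias and a given number of covariates. To our knowledge the joint dependence on
these two quantities has not been determined. We find its order for every sample size
(Theorem~\ref{th:order}) and its exact constant for many independent covariates
(Theorem~\ref{th:exact}). It is wasteful to bias every coin slightly. It is better to
toss a fair coin for most patients and to intervene for the few whose covariates correct
many imbalances at once. In Zhang's setting this removes a factor proportional to the
number of covariates (Proposition~\ref{pr:zhang} and Corollary~\ref{co:discrete}).

Several ingredients are known. Intervention only beyond a threshold appears in the big
stick design of Soares and Wu (1983) and in the minimal sufficient balance method of
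Zhao, Hill and Palesch (2015). The hyperbolic cosine potential comes from online vector
balancing (Spencer, 1977), where Bansal et al.\ (2020) combined it with
anti-concentration. We also use an exponential drift argument in the style of Hajek
(1982), the blocking argument of Montgomery-Smith (1990), and the usual proof of the
level-one inequality (Talagrand, 1996). The procedure attaining the exact constant is a
discrete analogue of a rank-based diffusion (Pal and Pitman, 2008; Jourdain and Reygner,
2013). Fiedler et al.\ (2026) obtained a mean-field limit for online balancing in a
different problem, with no constraint on predictability.

Section~\ref{s:imb} defines the imbalance measures. Section~\ref{s:sb} gives the lower
bound and evaluates Zhang's procedure. Section~\ref{s:new} presents the new procedures
and the main theorems, and Section~\ref{s:end} concludes. All proofs are in the
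Supplementary Material, which follows the references.

\section{Covariate imbalance and the loss of power}\label{s:imb}

Patients arrive with independent and identically distributed covariate vectors
$X_1,X_2,\ldots$, each consisting of $I$ covariates. Let $T_m=1$ or $0$ according as
patient $m$ receives treatment 1 or 2, and put $\eta_m=2T_m-1$. Let $\F_m$ be generated
by the first $m$ covariate vectors and assignments. A \emph{procedure} is any assignment
mechanism under which $X_m$ is independent of $\F_{m-1}$. Write
\[
p_m=\pr(T_m=1\mid\F_{m-1},X_m),\qquad u_m=2p_m-1 .
\]

The $i$th covariate is coded by a vector $\xi^{(i)}$ with mean zero and identity
covariance. This is the standardized value of a scalar covariate, or a set of orthonormal
contrasts of a categorical one. Put $\xi=(\xi^{(1)},\ldots,\xi^{(I)})\in\R^J$,
$\phi=(1,\xi)$ and $d=J+1$, and let $\xi_m,\phi_m$ be the values for patient $m$. Define
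\begin{equation}
S_n=\sum_{m=1}^n\eta_m\phi_m,\qquad L_n=\frac1n\sum_{m=1}^n\E\|S_m\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

This norm governs the power of the test. Consider a normal linear model with a fixed
number of independent scalar covariates, treatment difference $\mu$ and error variance
$\sigma^2$. Zhang (2019, Theorem 1) showed that if $S_n/n\to0$, the type II error of the
$t$-test under perfect balance, divided by the realized type II error, is
$\exp\{-(1+o(1))\mu^2\|S_n\|^2/(8\sigma^2n)\}$. A procedure is thus efficient when
$\|S_n\|^2=o(n)$. Like Zhang, we seek balance throughout the trial, and $L_n$ is the
average over the trial.

The covariates may be dependent in the following way.

\begin{condition}\label{cond}
For a constant $K\ge1$, $\|\xi^{(i)}\|\le K$ for all $i$, and the covariates can be
divided into at most $K$ classes with the following property. For each class there is a
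$\sigma$-field, containing the covariates outside the class, given which the $\xi^{(i)}$
in the class are independent with covariance matrices at least $K^{-1}\Id$.
\end{condition}

Bounded independent covariates satisfy Condition~\ref{cond}. So do discrete latent class
models and Markov random fields of bounded degree, provided the conditional probabilities
of the levels are bounded away from zero.

By the \emph{discrete setting} we mean that of Zhang (2019, Section 4). Covariate $i$ has
$\kappa_i\ge2$ levels, so that $d=1+\sum_i(\kappa_i-1)$. The joint distribution is
arbitrary, except that every stratum $\mathbf t$ has probability
$p(\mathbf t)\ge p_{\min}>0$. Let $D_n$, $D_n(i;t)$ and $D_n(\mathbf t)$ be the
differences between the group sizes overall, at level $t$ of covariate $i$, and in stratum
$\mathbf t$. For nonnegative weights with $w_o+\sum_iw_i+w_s=1$, put
\[
M_n=w_oD_n^2+\sum_{i=1}^Iw_i\sum_tD_n^2(i;t)+w_s\sum_{\mathbf t}D_n^2(\mathbf t),
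\qquad \overline M_n=\frac1n\sum_{m=1}^n\E M_m .
\]

\section{Selection bias}\label{s:sb}

The expected proportion of correct guesses under the best guessing strategy is
\[
SB_n=\frac{1+U_n}2,\qquad\text{where}\quad U_n=\frac1n\sum_{m=1}^n\E|u_m| .
\]
For $0<\eps\le1$ define
\begin{equation}
L^*(n,\eps)=\inf\{L_n:\ U_n\le\eps\},\qquad
r(d,\eps)=\frac{d^2}{\eps^2\min\{d,\log(e/\eps)\}} .
\end{equation}
The infimum is over all procedures, including those that know $n$ and the covariate
distribution. Our lower bound needs no independence among the features.

\begin{theorem}\label{th:lower}
Let $\phi=\phi(X)$ be any feature vector in $\R^d$, $d\ge1$, with $\E\phi\phi^T=\Id$ and
$\|\phi\|\le K\sqrt d$. There is $c>0$, depending only on $K$, such that for all $n$ and
$\eps$, every procedure with $U_n\le\eps$ satisfies
\[
L_n\ge c\min\{nd,\ r(d,\eps)\}.
\]
\end{theorem}

The choice $\phi=1$ shows that the exponents $\gamma$ and $-\gamma/2$ in Zhang's theorem
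cannot be improved together. The dependence on the covariates can be. Zhang's procedure
takes
\begin{equation}\label{eq:zhang}
p_n=g\Big(\frac{M_n|_{T_n=1}-M_n|_{T_n=0}}{(n-1)^\gamma}\Big),
\end{equation}
where $g:\R\to[0,1]$ is nonincreasing, $g(0)=1/2$ and $g'(0)<0$. Put
$c_\gamma=(1+\gamma)^{-1}(1-\gamma/2)^{-2}$, which lies in $[1,2]$ for $0\le\gamma\le1$.

\begin{proposition}\label{pr:zhang}
In the discrete setting let $w_i+w_s>0$ for all $i$, and let $0<\gamma<1$. Under
\eqref{eq:zhang}, whatever $g$ and the weights,
\[
\lim_{n\to\infty}U_n^2\,\overline M_n\ge c_\gamma\frac{d}{2\pi}.
\]
If the covariates are independent, then also $\lim_nU_n^2L_n\ge c_\gamma d^2/(2\pi)$.
\end{proposition}

An example shows why a factor $d$ can be saved. Code binary covariates by $\pm1$, so that
a patient is a vector $\psi\in\{1\}\times\{\pm1\}^I$, and let $\eps\le p_{\min}$. Let
$y\in\{\pm1\}^{I+1}$ hold the signs of the coordinates of $\sum_{m<n}\eta_m\psi_m$.
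Exactly one stratum $\mathbf t$ has $\psi=\pm y$. Use $u_n=\mp\eps/p(\mathbf t)$ in that
stratum and a fair coin elsewhere. Then $U_n=\eps$ and
$\E[\eta_n\psi_n\mid\F_{n-1}]=-\eps y$. All $I+1$ imbalances are controlled as by Efron's
biased coin, for the selection bias of a single such coin.

\section{A new family of threshold randomization methods}\label{s:new}

\subsection{The randomization procedure}\label{ss:proc}

Choose features $\psi=\psi(X)$ with coordinates in $[-1,1]$, weights $\omega_j\ge0$ with
sum one, tolerances $0<b_1\le b_2\le\cdots$, a threshold $\theta\in(0,1/2]$ and a
probability $\rho\in(1/2,1]$. Starting from $G_0=0$, patient $n$ is assigned as follows.
\begin{enumerate}
\item[1)] Observe $\psi_n=\psi(X_n)$ and compute
\[
Z_n=\frac{\sum_j\omega_j\sinh(G_{n-1,j}/b_n)\,\psi_{n,j}}
         {\sum_j\omega_j\cosh(G_{n-1,j}/b_n)} .
\]
\item[2)] If $|Z_n|<\theta$, take $p_n=1/2$.
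\item[3)] If $Z_n\ge\theta$, take $p_n=1-\rho$. If $Z_n\le-\theta$, take $p_n=\rho$.
\item[4)] Draw $T_n$ and put $G_n=G_{n-1}+\eta_n\psi_n$.
\end{enumerate}
The procedure does not use the final sample size. If $\rho<1$, no assignment is
deterministic.

\subsection{The choice of the threshold and the tolerances}

A large threshold makes each intervention effective, but suitable patients must arrive
often enough. Their frequency is measured by
\[
q(x)=\inf_{\|y\|_1=1}\pr\big(|\ip y\psi|\ge x\big).
\]
We require
\begin{equation}\label{eq:tuning}
\lambda:=(\rho-\tfrac12)\,\theta\,q(2\theta)>0\qquad\text{and}\qquad b_1\ge1/\lambda .
\end{equation}

\begin{proposition}\label{pr:q}
{\rm(i)} In the discrete setting let $\kappa=\max_i\kappa_i$, and let $\psi$ consist of
the constant $1$ and the indicators of all levels but one of each covariate. Then
$q(1/(2\kappa))\ge p_{\min}$.

{\rm(ii)} Under Condition~\ref{cond} let $\psi=\phi/K$. There are $c,C>0$, depending only
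on $K$, such that $q(x)\ge c\exp(-CIx^2)$ for $0<x\le c$.
\end{proposition}

In case (ii), a budget $\eps$ therefore permits $\theta$ of order
$\min\{1,\sqrt{\log(e/\eps)/d}\}$ and tolerances of order $1/(\theta\eps)$.

\subsection{Theoretical properties}

Write $\|s\|_\omega^2=\sum_j\omega_js_j^2$.

\begin{theorem}\label{th:design}
The procedure of Section~\ref{ss:proc} has the following properties.
\begin{description}
\item[\rm(i)] For all $n$,
$SB_n\le\frac12+\frac1{4\theta n}\sum_{m=1}^nb_m^{-1}$. This holds for any covariate
sequence, even one chosen in view of past assignments.
\item[\rm(ii)] Under \eqref{eq:tuning}, $\E\cosh(\|G_n\|_\omega/b_n)\le6$ for all $n$.
\item[\rm(iii)] If also $b_n/\log n\to\infty$, then
$\limsup_n\|G_n\|_\omega^2/b_n^2\le2$ almost surely.
\end{description}
\end{theorem}

The first consequence strengthens the bounds of Zhang (2019, Theorem 5) in his setting.

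\begin{corollary}\label{co:discrete}
In the discrete setting let $0<\gamma\le1$ and $1/2<\rho\le1$. Let
$\kappa=\max_i\kappa_i$ if $w_s=0$, and let $\kappa$ be the number of strata otherwise.
Put $b_n=\max\{n^{\gamma/2},\,4\kappa/((\rho-\frac12)p_{\min})\}$. There is a threshold
procedure such that, for all $n$,
\[
SB_n\le\frac12+2\kappa n^{-\gamma/2},\qquad
\E\cosh\Big(\frac{\sqrt{M_n}}{2\kappa b_n}\Big)\le6,
\]
and $\limsup_nM_n/n^\gamma\le4\kappa^2$ almost surely.
\end{corollary}

Thus $M_n=O(n^\gamma)$ holds almost surely, as well as in every $L^r$. For marginal
balance ($w_s=0$), $\limsup_nU_n^2\overline M_n$ is bounded in terms of the number of
levels alone, whereas it is at least $(I+1)/(2\pi)$ under \eqref{eq:zhang}. Since
$D_n^2\le\kappa M_n$, Theorem~\ref{th:lower} with $\phi=1$ shows that the corollary is
optimal up to a factor depending only on $\kappa$.

\begin{remark}
For binary covariates and $w_s=0$, use the $\pm1$ coding with $\omega_i=w_i/2$ and the
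remaining weight on the constant. Then $M_n=\|G_n\|_\omega^2$ and $q(1)\ge p_{\min}$.
With $\theta=1/2$ and $b_n=\max\{n^{\gamma/2},1/\lambda\}$, Theorem~\ref{th:design} gives
$\limsup_nU_n^2\overline M_n\le2c_\gamma$. This is below the bound of
Proposition~\ref{pr:zhang} as soon as $I\ge12$.
\end{remark}

In Corollary~\ref{co:discrete}, $b_n=n^{\gamma/2}$ only when $n$ is exponentially large
in $I$. Our first main result gives the optimal order for every sample size.

\begin{theorem}\label{th:order}
Under Condition~\ref{cond} there are $c,C>0$, depending only on $K$, such that for all
$n$, $I$ and $0<\eps\le1$,
\begin{equation}
c\min\{nd,\ r(d,\eps)\}\le L^*(n,\eps)\le C\min\{nd,\ r(d,\eps)\}.
\end{equation}
Moreover, for any $\rho\ge3/4$, the threshold procedure with $\psi=\phi/K$, equal weights,
and suitable $\theta$ and $b_n\equiv b$ depending only on $(K,d,\eps)$ satisfies
$U_n\le\eps$ and $\E\|S_n\|^2\le Cr(d,\eps)$ for every $n$.
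\end{theorem}

In particular, when $d$ and $\eps$ vary with $n$, efficiency in the sense $L_n=o(n)$ is
compatible with $SB_n\le(1+\eps)/2$ if and only if $r(d,\eps)=o(n)$.

The exact constant requires some notation. Let $\Phi$ and $\varphi$ be the standard
normal distribution function and density, and put
$\G(\eps)=2\varphi(\Phi^{-1}(\eps/2))$. Call a function $a$ on $(0,1)$ \emph{odd} if
$a(1-z)=-a(z)$. A \emph{score} is an integrable, nondecreasing, odd function. For a score
$a$ put
\begin{equation}
H_a(z)=\int_z^1a,\qquad Q_a(z)=\int_{1/2}^z\frac{dt}{2H_a(t)},\qquad
\sigma^2(a)=\int_0^1Q_a^2,
\end{equation}
with $\sigma^2(0)=\infty$. The density $f$ with quantile function $Q_a$ satisfies
$f'/(2f)=-a(z)$ at its $z$-quantile, so it is stationary for a Brownian motion with that
drift. For a bounded scalar covariate let $\Delta$ be the length of the convex hull of
its support, and put
\[
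\Lambda(t)=\log\E e^{t\xi^{(1)}},\qquad
\Gamma(t)=\frac{\Lambda(t)+\Lambda(-t)}2,\qquad
\Gamma^*(x)=\sup_t\{tx-\Gamma(t)\}.
\]

\begin{theorem}\label{th:exact}
Let the covariates be independent, with $\|\xi^{(i)}\|\le K$ for a fixed $K$. Let
$I\to\infty$, and let $\eps\in(0,1]$ and $n$ vary with $I$ so that $r(d,\eps)=o(nd)$.
\begin{description}
\item[\rm(i)] If $\log(1/\eps)=o(I)$, then
\[
L^*(n,\eps)\sim\frac{d^2}{4\,\G(\eps)^2}.
\]
\item[\rm(ii)] If the $\xi^{(i)}$ are scalars with a fixed common distribution and
$\log(1/\eps)/I\to R\in(0,\infty]$, then $L^*(n,\eps)\sim v(R)\,d/\eps^2$, where
\[
v(R)=\inf\Big\{\sigma^2(a):\ \int_0^1\Gamma^*(a)\le R\Big\}\quad(R<\infty),\qquad
v(\infty)=\frac2{\Delta^2}.
\]
\end{description}
\end{theorem}

The condition on $n$ says that the optimum is of smaller order than under complete
randomization. In (i), the optimum is asymptotic to $\pi d^2/8$ for $\eps=1$ and to
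$d^2/\{8\eps^2\log(1/\eps)\}$ when $\eps\to0$. For balanced binary covariates,
$\Gamma^*(\pm1)=\log2$, so $v(R)=1/2$ for all $R\ge\log2$. The constants are attained by
procedures which rank the $J$ current covariate imbalances and give each a drift
proportional to the score of its rank. They are constructed in Section~\ref{S3}.

\section{Concluding Remarks}\label{s:end}

We have determined how the imbalance, the selection bias and the number of covariates
constrain one another. Relative to the order $d^2/\eps^2$ found in
Proposition~\ref{pr:zhang}, rare interventions gain a factor $\min\{d,\log(e/\eps)\}$.
By Theorem~\ref{th:lower}, no procedure gains more, under any dependence among bounded
orthonormal features.

The results have limits. The covariates are bounded and there are two treatments. The
lower bounds concern imbalance averaged over the trial; balance at a single known sample
size, as in Blackwell and Hodges (1957), is a different problem. The rank procedures use
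the covariate distribution. Finally, when $\eps$ is exponentially small in $I$ and the
covariates are not identically distributed scalars, we obtain the optimal order but not
the exact constant.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt\parsep=1pt}
\item Atkinson, A. C. (2014). Selecting a biased-coin design. {\it Statist. Sci.} {\bf 29}, 144--163.
\item Bansal, N., Jiang, H., Singla, S. and Sinha, M. (2020). Online vector balancing and geometric discrepancy. {\it Proc. 52nd ACM STOC}. arXiv:1912.03350.
\item Bhat, N., Farias, V. F., Moallemi, C. C. and Sinha, D. (2020). Near-optimal A-B testing. {\it Management Sci.} {\bf 66}, 4477--4495.
\item Blackwell, D. and Hodges, J. L. (1957). Design for the control of selection bias. {\it Ann. Math. Statist.} {\bf 28}, 449--460.
\item Efron, B. (1971). Forcing a sequential experiment to be balanced. {\it Biometrika} {\bf 58}, 403--417.
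\item Fiedler, C., Jackson, J., Lacker, D. and Niles-Weed, J. (2026). The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.
\item Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. {\it Adv. Appl. Probab.} {\bf 14}, 502--525.
\item Hu, Y. and Hu, F. (2012). Asymptotic properties of covariate-adaptive randomization. {\it Ann. Statist.} {\bf 40}, 1794--1815.
\item Jourdain, B. and Reygner, J. (2013). Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. {\it Stoch. PDE Anal. Comput.} {\bf 1}, 455--506.
\item Ma, W., Li, P., Zhang, L.-X. and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. {\it J. Amer. Statist. Assoc.} {\bf 119}, 151--162.
\item McNulty, Z. and Raban, D. (2026). Self-balancing sequential sampling: fast convergence with controlled predictability. arXiv:2607.20818.
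\item Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. {\it Proc. Amer. Math. Soc.} {\bf 109}, 517--522.
\item Pal, S. and Pitman, J. (2008). One-dimensional Brownian particle systems with rank-dependent drifts. {\it Ann. Appl. Probab.} {\bf 18}, 2179--2207.
\item Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. {\it Biometrics} {\bf 31}, 103--115.
\item Soares, J. F. and Wu, C. F. J. (1983). Some restricted randomization rules in sequential designs. {\it Comm. Statist. Theory Methods} {\bf 12}, 2017--2034.
\item Spencer, J. (1977). Balancing games. {\it J. Combin. Theory Ser. B} {\bf 23}, 68--74.
\item Talagrand, M. (1996). How much are increasing sets positively correlated? {\it Combinatorica} {\bf 16}, 243--258.
\item Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.
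\item Tomo, Y. and Tamano, S. (2026). The cost of interim balance in accidental bias. arXiv:2612.43645.
\item Zhang, L.-X. (2019). Efficient covariate-adaptive randomization with smallest selection bias in clinical trials. arXiv:1912.03636 (revised version).
\item Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.
\item Zhao, W., Hill, M. D. and Palesch, Y. (2015). Minimal sufficient balance: a new strategy to balance baseline covariates and preserve randomness of treatment allocation. {\it Stat. Methods Med. Res.} {\bf 24}, 989--1002.
\end{list}
\endgroup

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Section~\ref{S1} proves the results of Section~\ref{s:sb}. Section~\ref{S2} treats the
threshold procedure, and Section~\ref{S3} proves Theorem~\ref{th:exact}.

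Throughout, $l=\log(e/\eps)$. For a quantity $Y_m$ determined by $\F_{m-1}$ and $X_m$, we
write $\Eb Y=n^{-1}\sum_{m=1}^n\E Y_m$. This is an expectation with $m$ chosen uniformly,
and $U_n=\Eb|u|$. Under $\Eb$, the state $S$ means $S_{m-1}$. Constants $c,C>0$ may change
from line to line.

\section{Deriving the lower bounds}\label{S1}

\begin{lemma}\label{le:budget}
If $|u|\le1$ and $\E|u|\le\eps\le1$, then $\E|uZ|\le\eps\,(l+\log\E e^{|Z|})$ for every
random variable $Z$.
\end{lemma}

\begin{proof}
For $\tau\ge0$,
\begin{equation}\label{eq:cut}
|uZ|\le\tau|u|+(|Z|-\tau)_+\le\tau|u|+e^{|Z|-\tau}.
\end{equation}
Take expectations with $\tau=\log(\E e^{|Z|}/\eps)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:lower}]
Put $\beta=L_n^{1/2}$. We shall twice sum one-step inequalities with the weights
$(n-m+1)/n^2$. These are at most $1/n$ and have sum at least $1/2$. They turn the
increments of a sequence $x_m$ into $n^{-2}\sum_{m=1}^n(x_m-x_0)$.

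First, $\E\|S_m\|^2-\E\|S_{m-1}\|^2\ge d-2\E\|S_{m-1}\|$. Summing gives
$\beta^2/n\ge d/2-2\beta$. So either $\beta^2\ge nd/4$, and we are done, or
\begin{equation}\label{eq:beta}
\beta\ge d/8,
\end{equation}
which we now assume. Consider the compact convex set
\[
B=\big\{y:\ \|y\|\le1,\ \ \E\exp\{\ip y\phi^2/(4K^2)\}\le4\big\}.
\]
For fixed $x$ and $y$ uniform on the unit sphere, the even moments of $\ip yx$ are at most
those of $N(0,\|x\|^2/d)$. The expectation defining $B$ therefore has average at most
$\sqrt2$ over the sphere. By Markov's inequality, $B$ contains at least half of the
sphere. Let $h_B$ be the support function of $B$ and let $N\sim N(0,\Id)$. Then $h_B$ is
1-Lipschitz, and $\E h_B(N)\ge\frac12\E\|N\|\ge\sqrt d/4$.

For $\sigma\ge K\sqrt d$ put $f(s)=\E h_B(s+\sigma N)$. The vector
$Y=\nabla h_B(s+\sigma N)$ exists and lies in $B$ almost surely, so
$\nabla f(s)=\E Y\in B$. Let $Z_m=\ip{\nabla f(S_{m-1})}{\phi_m}$. Since
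$\sqrt l\,|Z|/K\le Z^2/(4K^2)+l$, Lemma~\ref{le:budget} applied to $\sqrt l\,Z/K$ gives
$\Eb|uZ|\le4K\eps\sqrt l$. Also $|Z|\le K\sqrt d$. Hence
\begin{equation}\label{eq:delta}
\Eb|uZ|\le\delta:=4K\eps\sqrt{\min\{d,l\}} .
\end{equation}

Next let $\|x\|\le K\sqrt d$, $0\le t\le1$ and $\nu=t^2\|x\|^2/\sigma^2\le1$. Shifting
the Gaussian variable gives
\[
\nabla f(s+tx)=\E[Y\mathcal E],\qquad \mathcal E=\exp\{t\ip Nx/\sigma-\nu/2\}.
\]
Moreover $\E(\mathcal E-1-t\ip Nx/\sigma)^2=e^\nu-1-\nu\le\nu^2$. Integrating over $t$ and
using the Cauchy--Schwarz inequality,
\[
f(s+x)-f(s)\ge\ip{\nabla f(s)}x+\frac{\E[\ip Yx\ip Nx]}{2\sigma}
-\frac{K^2d}{\sigma^2}\big(\E\ip Yx^2\big)^{1/2}.
\]
The last two terms are even in $x$, so for $x=\eta_m\phi_m$ they do not depend on the
assignment. Their mean over $\phi_m$ is at least
$\E\ip YN/(2\sigma)-K^2d/\sigma^2$. Further,
\[
\sigma\ip YN=h_B(s+\sigma N)-\ip Ys\ge\sigma h_B(N)-2\|s\| .
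\]
It follows that
\[
\E f(S_m)-\E f(S_{m-1})\ge-\E|u_mZ_m|+\frac{\sqrt d}{8\sigma}
-\frac{\E\|S_{m-1}\|+K^2d}{\sigma^2}.
\]
Sum with the weights above. As $f$ is 1-Lipschitz, \eqref{eq:delta} yields
\[
\frac\beta n+\delta\ge\frac{\sqrt d}{16\sigma}-\frac{\beta+K^2d}{\sigma^2}.
\]
Take $\sigma=32(\beta+K^2d)/\sqrt d$. The right side is $d/\{1024(\beta+K^2d)\}$, which is
at least $cd/\beta$ by \eqref{eq:beta}. Thus $\beta\ge c\min\{\sqrt{nd},\,d/\delta\}$, as
required.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:zhang}]
Consider the span in $L^2(\pr)$ of the overall, marginal and stratum indicators that have
positive weight. Let the vector $\chi$ list an orthonormal basis of it, of length
$\nu\ge d$. For independent covariates take $\phi$ as the first $d$ coordinates. Put
$Y_n=\sum_{m\le n}\eta_m\chi_m$. Then $M_n=Y_n^TAY_n$ for a positive definite matrix $A$.
Because the weights sum to one, $\chi^TA\chi=1$ identically, and so
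$\operatorname{tr}A=1$. The numerator in \eqref{eq:zhang} is $4\chi_n^TAY_{n-1}$.

By Zhang (2019, Theorem 5), $Y_n=O(n^{\gamma/2})$ in every $L^r$. With $c_g=8|g'(0)|$,
differentiability of the bounded function $g$ at zero gives, in $L^2$,
\begin{align*}
u_n&=-c_gn^{-\gamma}\chi_n^TAY_{n-1}+o(n^{-\gamma/2}),\\
Y_n&=(\Id-c_gn^{-\gamma}A)Y_{n-1}+e_n+o(n^{-\gamma/2}).
\end{align*}
Here the $e_n$ are bounded martingale differences whose conditional covariances tend to
$\Id$ in $L^1$. For an eigenvalue $a$ of $A$, the products
$c_{m,n}=\prod_{j=m+1}^n(1-c_gaj^{-\gamma})$ are bounded, with
$\sum_m|c_{m,n}|=O(n^\gamma)$ and $\sum_mc_{m,n}^2\sim n^\gamma/(2c_ga)$. On solving the
recursion, the remainders contribute $o(n^{\gamma/2})$. The martingale central limit
theorem then gives $n^{-\gamma/2}Y_n\to N(0,(2c_gA)^{-1})$ in distribution, and the
moments converge.

Since $\chi_n$ is independent of $Y_{n-1}$ and $\chi^TA\chi=1$, we obtain
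$\E|u_n|\sim(c_g/\pi)^{1/2}n^{-\gamma/2}$ and $\E M_n\sim\nu n^\gamma/(2c_g)$. Averaging
over time gives $U_n^2\overline M_n\to c_\gamma\nu/(2\pi)$. For independent covariates the
same calculation applies to $L_n$, with $\nu$ replaced by
$\sum_{j\le d}(A^{-1})_{jj}\ge\sum_{j\le d}1/A_{jj}\ge d^2$.
\end{proof}

\section{Deriving the properties of the threshold procedure}\label{S2}

\begin{proof}[\bf Proof of Theorem~\ref{th:design}]
Put $A_b(s)=\sum_j\omega_j\cosh(s_j/b)$ and $W_b=b\log A_b\ge0$. By the power mean
inequality, $W_b(s)$ is nonincreasing in $b$. We have $\|\nabla W_b\|_1\le1$, and the
second derivative of $W_b$ along any $x$ with $\|x\|_\infty\le1$ is at most $1/b$. As
$Z_n=\ip{\nabla W_{b_n}(G_{n-1})}{\psi_n}$, we get $|Z_n|\le1$ and
\begin{equation}\label{eq:W}
W_{b_n}(G_n)\le W_{b_n}(G_{n-1})+\eta_nZ_n+\frac1{2b_n}.
\end{equation}
By construction, $u_nZ_n\le-\theta|u_n|$. Taking expectations in \eqref{eq:W} and summing
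gives $\theta\sum_{m\le n}\E|u_m|\le\sum_{m\le n}1/(2b_m)$. This is (i).

If $A_{b_n}(G_{n-1})\ge2$, then $\|\nabla W_{b_n}(G_{n-1})\|_1\ge1/2$, because
$|\sinh|\ge\cosh-1$. On this event
\[
\E[\eta_nZ_n\mid\F_{n-1}]\le-(2\rho-1)\theta q(2\theta)=-2\lambda .
\]
Off this event the conditional mean is still nonpositive. Put
\[
Y_n=\{A_{b_n}(G_n)/2\}^{\lambda b_n},\qquad
Y_n'=\{A_{b_n}(G_{n-1})/2\}^{\lambda b_n},\qquad Y_0=1 .
\]
Monotonicity in $b$ gives $Y_n'\le Y_{n-1}$. By \eqref{eq:W}, Hoeffding's lemma and
$1/b_n\le\lambda$,
\[
\E[Y_n\mid\F_{n-1}]\le Y_n'\exp\big(\lambda^2-2\lambda^2\mathbf 1\{Y_n'\ge1\}\big)
\le e^{-\lambda^2}Y_{n-1}+e^{\lambda^2}-e^{-\lambda^2}.
\]
By induction, $\E Y_n\le1+e^{\lambda^2}\le3$. Since $\lambda b_n\ge1$, Jensen's inequality
gives $\E A_{b_n}(G_n)\le6$. The function $t\mapsto\cosh\sqrt t$ is convex, so
\begin{equation}\label{eq:A}
A_b(s)\ge\cosh(\|s\|_\omega/b)\ge1+\|s\|_\omega^2/(2b^2).
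\end{equation}
This proves (ii). For each $t>0$,
$\pr\{A_{b_n}(G_n)>2e^t\}\le3e^{-t\lambda b_n}$, which is summable under the hypothesis of
(iii). The Borel--Cantelli lemma and \eqref{eq:A} give (iii).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:q}]
Let $y=(y_0,y^{(1)},\ldots,y^{(I)})$ with $\|y\|_1=1$.

(i) Let $\mu$ be the maximum of $|\ip y\psi|$ over the strata. Then $|y_0|\le\mu$. The
range of $\ip y\psi$ is at least $\sum_i\|y^{(i)}\|_\infty$ and at most $2\mu$. Hence
$1\le\mu+2(\kappa-1)\mu$, and some stratum has $|\ip y\psi|\ge1/(2\kappa)$.

(ii) If $\sum_i\|y^{(i)}\|_1\le1/(4K)$, then $|\ip y\psi|\ge1/(2K)$ surely. Otherwise,
since each block has dimension at most $K^2$, some class in Condition~\ref{cond} has
$\sum_ia_i\ge c$, where $a_i=\|y^{(i)}\|$ for $i$ in the class and $a_i=0$ outside it.
Condition on the $\sigma$-field of this class, and let $\psi'$ be a conditionally
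independent copy of $\psi$. The variables
$Y_i=\ip{y^{(i)}}{\psi^{(i)}-\psi'^{(i)}}$ are independent and symmetric, with
$|Y_i|\le2a_i$ and variance at least $ca_i^2$.

For an integer $1\le k\le I$, split $\{1,\ldots,I\}$ into $k$ groups of size at most
$2I/k$. By symmetry and the Paley--Zygmund inequality, each group satisfies
\[
\sum Y_i\ge c\Big(\sum a_i^2\Big)^{1/2}\ge c\sqrt{k/(2I)}\sum a_i
\]
with probability at least $c_1>0$. By independence,
$\ip y{\psi-\psi'}\ge c_2\sqrt{k/I}$ with probability at least $c_1^k$. Therefore
$\pr\{|\ip y\psi|\ge\frac12c_2\sqrt{k/I}\}\ge\frac12c_1^k$. For $0<x\le c_2/2$, take
$k=\lceil4Ix^2/c_2^2\rceil$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{co:discrete}]
Take $\theta=1/(4\kappa)$. If $w_s=0$, use the features of Proposition~\ref{pr:q}(i), with
weights proportional to $1$ for the constant and to $w_i$ for each indicator of covariate
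$i$. The normalizing sum is at most $\kappa$. The imbalance at an omitted level is $D_n$
minus the imbalances at the other levels. The Cauchy--Schwarz inequality thus gives
$M_n\le\kappa(\kappa+1)\|G_n\|_\omega^2$.

If $w_s>0$, use the stratum indicators with equal weights. Then
$q(1/\kappa)\ge p_{\min}$ and
$M_n\le(\sum_{\mathbf t}|D_n(\mathbf t)|)^2\le\kappa^2\|G_n\|_\omega^2$.

In both cases \eqref{eq:tuning} holds and $M_n\le2\kappa^2\|G_n\|_\omega^2$. Apply
Theorem~\ref{th:design}, noting that $\sum_{m\le n}m^{-\gamma/2}\le2n^{1-\gamma/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:order}]
Let $\Sigma=\E\phi\phi^T$. For $y\in\R^J$, condition on the $\sigma$-field of the class
carrying the largest share of $\|y\|^2$. This gives
$\operatorname{Var}\ip y\xi\ge K^{-2}\|y\|^2$, so $\Sigma\ge K^{-2}\Id$.
Theorem~\ref{th:lower} applies to $\Sigma^{-1/2}\phi$, with $K^2$ in place of $K$. Since
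$\|\Sigma^{-1/2}S_m\|\le K\|S_m\|$, the lower bound follows.

For the upper bound take $\theta=c\sqrt{\min\{d,l\}/d}$ with $c$ small.
Proposition~\ref{pr:q}(ii) gives $q(2\theta)\ge c'\eps$. Take $b=C/(\theta\eps)$ with $C$
large. Then \eqref{eq:tuning} holds, and Theorem~\ref{th:design}(i) gives $U_n\le\eps$.
By Theorem~\ref{th:design}(ii),
\[
\E\|S_n\|^2=K^2d\,\E\|G_n\|_\omega^2\le10K^2db^2\le C'r(d,\eps).
\]
Finally, complete randomization has $U_n=0$ and $L_n\le nd$.
\end{proof}

\section{Deriving the exact constants}\label{S3}

We prove Theorem~\ref{th:exact}. It suffices to argue along subsequences, so we assume
that $\eps$ converges. Put $b=\sqrt J/\G(\eps)$ in case (i) and $b=1/\eps$ in case (ii).
We have $\G(\eps)\asymp\eps\sqrt l$, and $\G(\eps)\sim\eps\sqrt{2l}$ as $\eps\to0$. Hence
in both cases
\begin{equation}\label{eq:scales}
b\to\infty,\qquad b^2=o(n),\qquad b\eps\asymp\sqrt{J/\min\{J,l\}} .
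\end{equation}

Call a score $a$ \emph{admissible} if
\[
\int a^2\le1\ \text{ in (i)},\qquad
\int\Gamma^*(a)\le R\ \text{ in (ii), }R<\infty,\qquad
|a|\le\frac\Delta2\ \text{ in (ii), }R=\infty .
\]
Call a nonzero bounded score \emph{strictly admissible} if $\int a^2<1$ in case (i), and
if $\|a\|_\infty<\Delta/2$ and $\int\Gamma^*(a)<R$ in case (ii).

Let $v$ be the infimum of $\sigma^2$ over admissible scores. The infimum over strictly
admissible scores is the same. Indeed, for $a\ne0$ concavity gives
$H_a(z)\ge c\min\{z,1-z\}$, so $\sigma^2(a)<\infty$. Truncating $a$ at levels tending to
infinity recovers $\sigma^2(a)$ by dominated convergence. Multiplying a bounded admissible
score by $t\in(0,1)$ makes it strictly admissible and divides $\sigma^2$ by $t^2$. Here we
use that $\Gamma^*$ is convex, vanishes at zero and is infinite outside
$[-\Delta/2,\Delta/2]$.

By Fubini's theorem, $\int aQ_a=1/2$. In case (i), the Cauchy--Schwarz inequality gives
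$v=1/4$, attained at $a=\Phi^{-1}$. For $R=\infty$, the function $H_a$ is pointwise
largest at $a=(\Delta/2)\operatorname{sgn}(z-1/2)$, which gives $v=2/\Delta^2$. We must
therefore show that $L^*(n,\eps)\sim vJb^2$.

\subsection{An inequality for the quantiles of the imbalances}

Let $s_m=b^{-1}\sum_{k\le m}\eta_k\xi_k\in\R^J$ and
$\alpha_m=-b\,\E[u_m\xi_m\mid\F_{m-1}]$, so that
\[
\E[s_m-s_{m-1}\mid\F_{m-1}]=-\alpha_m/b^2 .
\]
Put $h=\min\{b,J\}^{-1/2}$. Then $h\to0$, $bh\to\infty$ and $Jh\to\infty$. Let
$F(t)=(1+e^{-t/h})^{-1}$, which satisfies $F'\le1/(4h)$ and $|F''|\le F'/h$. For
$s\in\R^J$, let $Q_s$ be the inverse of $t\mapsto J^{-1}\sum_jF(t-s_j)$. Let $Q_s^0$ be
the empirical quantile function of the coordinates of $s$. The monotone coupling
minimizes quadratic cost, so
\begin{equation}\label{eq:smooth}
\|Q_s-Q_s^0\|_{L^2(0,1)}\le Ch .
\end{equation}
Put $k_j=F'(Q_s(z)-s_j)$ and $\pi_j(s,z)=k_j/\sum_ik_i$. Then
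\begin{equation}\label{eq:pi}
\frac1J\sum_jk_j=\frac1{Q_s'(z)},\qquad
\frac{\partial Q_s(z)}{\partial s_j}=\pi_j,\qquad
\int_z^1\pi_j(s,t)\,dt=\frac{1-F(Q_s(z)-s_j)}J .
\end{equation}
In particular, $\sum_j\pi_j=1$ and $\int_0^1\pi_j\,dz=1/J$. Define the average drift at
rank $z$ by
\[
\hat a_I(z)=\Eb\sum_j\pi_j(s,z)\alpha_j ,
\]
where under $\Eb$ the pair $(s,\alpha)$ means $(s_{m-1},\alpha_m)$.

\begin{lemma}\label{le:rank}
For any procedure with $\E\|S_n\|^2\le nd$, uniformly in $z\in(0,1)$,
\[
(1-o(1))\,\Eb\frac1{Q_s'(z)}\le2\int_z^1\hat a_I+o(1).
\]
\end{lemma}

\begin{proof}
Let $C_z(s)=\int_z^1Q_s$. Its partial derivatives are the last expression in
\eqref{eq:pi}. Differentiating again, its second derivative along $x\in\R^J$ is
\[
\frac1J\Big\{\sum_jk_jx_j^2-\frac{(\sum_jk_jx_j)^2}{\sum_jk_j}\Big\}
=\min_{t\in\R}\frac1J\sum_jk_j(x_j-t)^2 .
\]
A step of $s_m$ moves each coordinate, and hence $Q_s(z)$, by at most $K/b$. Along the
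step, each $k_j$ stays above $e^{-2K/(bh)}$ times its initial value. By the right side of
the display, so does the quadratic form.

At the initial point, the form evaluated at $x=\eta_m\xi_m$ does not depend on $\eta_m$.
Since $\E\xi\xi^T=\Id$, its conditional mean is
\[
\frac1{Q_s'(z)}-\frac{\sum_jk_j^2}{J\sum_jk_j}\ge\frac1{Q_s'(z)}-\frac1{4Jh}.
\]
Taylor's formula and summation over $m$ give
\[
\frac{b^2}n\,\E\{C_z(s_n)-C_z(0)\}\ge-\int_z^1\hat a_I
+\frac{e^{-2K/(bh)}}2\Big(\Eb\frac1{Q_s'(z)}-\frac1{4Jh}\Big).
\]
As $|C_z(s)-C_z(0)|\le\|s\|/\sqrt J$, the left side is at most $b\sqrt{2/n}=o(1)$.
\end{proof}

\subsection{The lower bound}

Consider procedures with $U_n\le\eps$. We may assume $L_n=O(Jb^2)$. Then only
$O(b^2)=o(n)$ indices $m\in[n/2,n]$ can have $\E\|S_m\|^2>md$. Stop the trial at an index
$n'\sim n$ which is not one of these. This increases $L_n$ and $U_n$ by a factor at most
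$1+o(1)$. Such a change in $\eps$ changes $b$ by a factor $1+o(1)$, because $\G$ is
increasing and concave. We may therefore assume $\E\|S_n\|^2\le nd$.

\medskip\noindent{\it Step 1: compactness.}
For a bounded function $y$ on $(0,1)$, put $Y_j=J\int y(z)\pi_j(s,z)\,dz$. By
\eqref{eq:pi} and Jensen's inequality, for every convex $\chi$,
\begin{equation}\label{eq:jensen}
|Y_j|\le\|y\|_\infty,\qquad \frac1J\sum_j\chi(Y_j)\le\int\chi(y),\qquad
\int y\hat a_I=-\frac bJ\,\Eb[u\ip Y\xi].
\end{equation}
The vector $Y$ is determined by the past, and $\|Y\|\le\sqrt J\|y\|_2$. Hoeffding's lemma
and Lemma~\ref{le:budget}, together with $\|\xi\|\le K\sqrt J$, give
\[
\Eb|u\ip Y\xi|\le C\eps\sqrt{J\min\{J,l\}}\,\|y\|_2 .
\]
By \eqref{eq:scales}, $\hat a_I$ is bounded in $L^2(0,1)$. Along a subsequence it converges
weakly to some $\hat a$. Also $\int\hat a=0$, because
\[
\Big|\int\hat a_I\Big|=\frac{b^2}{nJ}\Big|\E\sum_js_{n,j}\Big|\le b\sqrt{2/n}\to0 .
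\]
Let $\tilde a(z)=\{\hat a(z)-\hat a(1-z)\}/2$, and let the score $a$ be the nondecreasing
rearrangement of $\tilde a$.

\medskip\noindent{\it Step 2: $a$ is admissible.}
Let $y$ be bounded and odd, so that $\int y\hat a_I\to\int y\tilde a$.

In case (i), let $\|y\|_2=1$ and $Z=\ip Y\xi/\sqrt J$. Given the past, $Z$ is a sum of
independent centred terms of size $O(J^{-1/2})$, with total variance at most one.

Suppose $\eps$ has a positive limit. Use the first inequality of \eqref{eq:cut} with
$\tau=\Phi^{-1}(1-\eps/2)$. For $N\sim N(0,1)$, the central limit theorem in Wasserstein
distance gives
\[
\Eb|uZ|\le\tau\eps+\E(|N|-\tau)_++o(1)=\G(\eps)+o(1).
\]
Suppose instead $\eps\to0$. Since $l=o(J)$, we have
$\Eb\exp(\pm\sqrt{2l}\,Z)\le e^{(1+o(1))l}$. Lemma~\ref{le:budget} gives
$\Eb|uZ|\le(1+o(1))\eps\sqrt{2l}\sim\G(\eps)$. Either way, \eqref{eq:jensen} yields
$\int y\tilde a\le1$. Hence $\int a^2\le1$.

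In case (ii) with $R<\infty$, oddness gives $\int\Lambda(\pm y)=\int\Gamma(y)$. By
\eqref{eq:jensen}, $\Eb\exp(\pm\ip Y\xi)\le\exp\{J\int\Gamma(y)\}$.
Lemma~\ref{le:budget} then gives $\int y\tilde a\le R+\int\Gamma(y)$. Let $y(z)$ maximize
$t\tilde a(z)-\Gamma(t)$ over $|t|\le t_0$. This function is odd. Letting
$t_0\to\infty$, monotone convergence gives $\int\Gamma^*(a)\le R$.

For $R=\infty$, let $\chi(t)$ be the essential supremum of $t\xi^{(1)}$. Then
\[
\pm\ip Y\xi\le\sum_j\chi(\pm Y_j)\le J\int\chi(\pm y)=\frac{J\Delta}2\int|y| .
\]
So $\int y\tilde a\le(\Delta/2)\int|y|$, and $|a|\le\Delta/2$.

\medskip\noindent{\it Step 3: conclusion.}
Since $\int\hat a=0$, we have
$\int_z^1\hat a+\int_{1-z}^1\hat a=2\int_z^1\tilde a\le2H_a(z)$. Add the inequalities of
Lemma~\ref{le:rank} at $z$ and $1-z$, and use the convexity of $1/x$. This gives
\[
\liminf\ \Eb\,\frac{Q_s'(z)+Q_s'(1-z)}2\ge\frac1{2H_a(z)} .
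\]
By Fatou's lemma, $\liminf\Eb\{Q_s(z)-Q_s(1-z)\}/2\ge Q_a(z)$ for $z>1/2$. Taking the odd
part does not increase the $L^2$ norm. Jensen's inequality and Fatou's lemma therefore give
\[
\liminf\ \Eb\int Q_s^2\ge\sigma^2(a)\ge v .
\]
Finally, $\Eb\int(Q_s^0)^2\le L_n/(Jb^2)$. With \eqref{eq:smooth}, this proves
$\liminf L_n/(Jb^2)\ge v$.

\subsection{The rank procedure and the upper bound}

Fix a strictly admissible score $a$. Constants may now depend on $a$. Put
$a_j=J\int_{(j-1)/J}^{j/J}a$, so that $a_1\le\cdots\le a_J$ and $a_{J+1-j}=-a_j$. The
drifts available within the budget form the symmetric convex set
\[
\mathcal M=\{\E[u(X)\phi]:\ |u|\le1,\ \E|u|\le\eps\}.
\]

\begin{lemma}\label{le:drift}
There is $c>0$ such that, for all large $I$ and every permutation $\alpha^0$ of $(a_j)$,
the ball of radius $c\eps$ about $(0,\alpha^0)/b$ lies in $\mathcal M$.
\end{lemma}

\begin{proof}
We have $\E\ip y\phi^2=\|y\|^2$ and $\E\ip y\phi^4\le C\|y\|^4$, so
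$\E|\ip y\phi|\ge c\|y\|$. Taking $u=\eps\operatorname{sgn}\ip y\phi$ bounds the support
function of $\mathcal M$ from below. Hence $\mathcal M$ contains a ball of radius $c\eps$
about zero.

It now suffices to show that $(0,\alpha^0)/b$ is within $o(\eps)$ of $\mathcal M$,
uniformly in the permutation. Indeed, $ta$ is strictly admissible for some $t>1$. Applied
to $ta$, the claim puts $(0,\alpha^0)/b$ within $o(\eps)$ of $t^{-1}\mathcal M$, and
$t^{-1}\mathcal M+(1-t^{-1})\mathcal M=\mathcal M$.

First let $\eps\to\eps_0>0$. By smoothing
$\operatorname{sgn}(x)\mathbf 1\{|x|>\tau\}$, choose an odd function $g$ with $|g|\le1$ and
two bounded derivatives such that
\[
\E|g(N)|<\eps_0,\qquad \E g'(N)=\E Ng(N)>\|a\|_2\,\G(\eps_0).
\]
Let $y=\alpha^0/\|\alpha^0\|$ and $Z=\ip y\xi$. The blocks of $y$ are $O(J^{-1/2})$, so
$Z\to N$ in distribution. Thus $\E g(Z)\to0$, and $\E|g(Z)|\le\eps$ for large $I$. A
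Taylor expansion in the $i$th block gives
$\E[g(Z)\xi^{(i)}]=y^{(i)}\E g'(Z)+O(\|y^{(i)}\|^2)$. Hence
$\E[g(Z)\phi]=\E g'(N)\,(0,y)+o(1)$ in Euclidean norm. Since
$\|\alpha^0\|/b\to\|a\|_2\G(\eps_0)$, a fraction of $g(Z)$ is the required $u$.

Now let $\eps\to0$. We construct product laws $P_+$ and $P_-$ for $\xi$ such that
\begin{enumerate}
\item[(a)] $\frac12(\E_+\xi-\E_-\xi)=\alpha^0/(b\eps)$;
\item[(b)] under $P_\pm$, the variable $\log(dP_\pm/d\pr)$ has mean at most $(1-c)l$ and
variance $O(l)$.
\end{enumerate}
In case (i), put $\vartheta=\alpha^0/(b\eps)$, whose coordinates tend to zero uniformly.
Let $dP_\pm/d\pr=\prod_i(1\pm\ip{\vartheta^{(i)}}{\xi^{(i)}})$. Then
$\E_\pm\xi=\pm\vartheta$. The mean in (b) is
$(1+o(1))\|\vartheta\|^2/2\le(1+o(1))\,l\int a^2$, and the variance is
$O(\|\vartheta\|^2)$.

In case (ii), $\Gamma'$ is an odd increasing bijection of $\R$ onto
$(-\Delta/2,\Delta/2)$. Define bounded $\vartheta_j$ by
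$\Gamma'(\vartheta_j)=\alpha_j^0$, and let $dP_\pm/d\pr$ be proportional to
$\exp(\pm\ip\vartheta\xi)$. Then (a) holds. The $\vartheta_j$ come in opposite pairs, so
both means in (b) equal
\[
\sum_j\{\vartheta_j\Gamma'(\vartheta_j)-\Gamma(\vartheta_j)\}
=\sum_j\Gamma^*(\alpha_j^0)\le J\int\Gamma^*(a)\le(1-c)l .
\]
The variances are $O(J)=O(l)$.

By (b) and Chebyshev's inequality, the events $E_\pm=\{dP_\pm/d\pr\le1/\eps\}$ satisfy
$P_\pm(E_\pm)\to1$. Let $f_\pm$ be the density of $P_\pm(\cdot\mid E_\pm)$ with respect to
$\pr$, and put $u=\eps(f_+-f_-)/2$. For large $I$ we have $0\le f_\pm\le2/\eps$. So
$|u|\le1$, $\E|u|\le\eps$ and $\E u=0$. Under $P_\pm$, the covariance of $\xi$ is at most
$K^2\Id$. By the Cauchy--Schwarz inequality, conditioning on $E_\pm$ moves the mean by at
most $KP_\pm(E_\pm^c)^{1/2}/P_\pm(E_\pm)=o(1)$ in Euclidean norm. By (a),
$\E[u\xi]=\alpha^0/b+o(\eps)$.
\end{proof}

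We can now define the procedure. Let $\Pi$ be the orthogonal projection of $\R^d$ onto the
plane spanned by $(1,0,\ldots,0)$ and $(0,1,\ldots,1)$, and put $\delta=\eps J^{-1/4}$. At
step $m$, let $\alpha_m^0$ be the permutation of $(a_j)$ ordered like $s_{m-1}$, with ties
broken by index. By Lemma~\ref{le:drift}, choose $u_m$ with
$\E[|u_m|\mid\F_{m-1}]\le\eps$ and
\begin{equation}\label{eq:rule}
\E[u_m\phi_m\mid\F_{m-1}]=-\frac{(0,\alpha_m^0)}b
-\delta\frac{\Pi S_{m-1}}{\|\Pi S_{m-1}\|},
\end{equation}
where $0/0=0$. The last term lies in a fixed square in the plane, so mixing the rules for
the four corners gives a measurable choice.

Clearly $U_n\le\eps$. Both terms in \eqref{eq:rule} have nonpositive inner product with
$S_{m-1}$, so $\E\|S_n\|^2\le nd$. The coordinates of $\alpha_m-\alpha_m^0$ are all equal,
and they are at most $b\delta/\sqrt J=o(1)$ in absolute value.

\medskip\noindent{\it Step 1: the projection is negligible.}
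We have $\Pi(0,\alpha^0)=0$ and $\E\|\Pi\phi\|^3\le C$. The conditional mean increment of
$\|\Pi S\|^3$ is therefore at most $-3\delta\|\Pi S\|^2+C(\|\Pi S\|+1)$. Summing gives
$\Eb\|\Pi S\|^2\le C/\delta^2$, which is $o(Jb^2)$ by \eqref{eq:scales}. Put
$\mu_p(s)=J^{-2}\sum_{i,j}|s_i-s_j|^p$. Since $\|S-\Pi S\|^2=Jb^2\mu_2(s)/2$ and
$\E\|S_n\|^2/n\le d$,
\begin{equation}\label{eq:reduce}
L_n/(Jb^2)=\tfrac12\Eb\mu_2(s)+o(1).
\end{equation}

\medskip\noindent{\it Step 2: moment bounds.}
Multiplied by $b^2$, the conditional mean increment of $\mu_2$ equals
$2(1-1/J)-4\ip s{\alpha^0}/J$. Summing gives
\begin{equation}\label{eq:half}
\Eb\int aQ_s^0=\Eb\ip s{\alpha^0}/J\le1/2 .
\end{equation}
The corresponding quantity for $\mu_4$ is at most
\[
-\frac4{J^2}\sum_{i,j}|s_i-s_j|^3\,|\alpha_i^0-\alpha_j^0|+C\{\mu_2(s)+1\}.
\]
The double sum is at least $cJ^2\mu_3(s)$. To see this, let $s_*$ be a median of the
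coordinates. For some $c>0$, the largest $\lceil cJ\rceil$ coordinates have scores at least
$c$, while the smallest $\lfloor J/2\rfloor$ have nonpositive scores. Pairs from these two
sets contribute at least $c'J\sum_j(s_j-s_*)_+^3$. The negative parts are treated in the
same way, and $\mu_3(s)\le8J^{-1}\sum_j|s_j-s_*|^3$.

Summing the increments now gives $\Eb\mu_3\le C(\Eb\mu_2+1)$. As
$\Eb\mu_2\le(\Eb\mu_3)^{2/3}$, we conclude that
\begin{equation}\label{eq:third}
\Eb\mu_3(s)\le C .
\end{equation}

\medskip\noindent{\it Step 3: the quantiles converge.}
The numbers $\int_z^1\pi_j$ lie in $[0,1/J]$ and sum to $1-z$. Since $a$ is nondecreasing,
$\sum_j\alpha_j^0\int_z^1\pi_j\le H_a(z)$. Hence $\int_z^1\hat a_I\le H_a(z)+o(1)$.

Put $\zeta=2H_aQ_s'$. Lemma~\ref{le:rank} gives $\Eb[1/\zeta(z)]\le1+o(1)$, uniformly on
compact subsets of $(0,1)$. Integration by parts, \eqref{eq:smooth} and \eqref{eq:half}
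give
\[
\Eb\int_0^1\zeta=2\,\Eb\int aQ_s\le1+o(1).
\]
For $0<t<1/2$, it follows that
\[
\limsup\ \Eb\int_t^{1-t}\Big(\zeta+\frac1\zeta-2\Big)\le2t .
\]
The integrand equals $(\zeta-1)^2/\zeta\ge0$. The left side is thus nonincreasing in $t$,
and so it is zero for every $t$. By the Cauchy--Schwarz inequality,
$\Eb\int_t^{1-t}|\zeta-1|\to0$. Hence $\Eb\int_t^{1-t}|Q_s'-Q_a'|\to0$.

Let $z,z'$ be independent and uniform on $(0,1)$. With \eqref{eq:smooth}, we have shown
that $Q_s^0(z)-Q_s^0(z')$ and $Q_a(z)-Q_a(z')$ differ by a quantity tending to zero in
probability. By \eqref{eq:third}, the second moments converge, so
$\Eb\mu_2(s)\to2\sigma^2(a)$. By \eqref{eq:reduce}, $L_n/(Jb^2)\to\sigma^2(a)$. Taking the
infimum over strictly admissible scores gives $\limsup L^*(n,\eps)/(Jb^2)\le v$. This
completes the proof of Theorem~\ref{th:exact}.\hfill$\Box$

\end{document}
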